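\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Sharp Limits on the Use of Visual Feedback in DMP-IBVS Switching Under an Average Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that combines a Dynamic Movement Primitive (DMP) with Image-based Visual Servo (IBVS) control must fall back to the DMP at every occlusion. To maintain an average dwell time, its supervisor must sometimes ignore features that are visible. This paper determines how much visual feedback is necessarily lost in this way. Suppose that a schedule which knows the occlusions in advance, and has the same average dwell time, can run IBVS for a long-run fraction $u<1$ of the time. No deterministic causal supervisor with the same chatter bound can guarantee a positive fraction. For randomized supervisors tuned to $u$, and occlusions independent of their randomness, three results on the expected fraction are proven. If the schedule has an arbitrary chatter bound and that of the supervisor is chosen afterwards, the optimal guarantee $f$ solves $u=f(1+\ln(1/f))$. If both have the same fixed chatter bound, it is $(2+o(1))u/\ln^2(1/u)$ as $u\to0$. If $u=1-\varepsilon$, no supervisor can guarantee more than $1/(1+\sqrt{2\varepsilon})$, and a loss of order $\sqrt{\varepsilon}$ is attained with a chatter bound seven larger than that of the schedule.
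\end{abstract}

\section{Introduction}

A learned motion takes a robot to the place where an object was during training, and visual feedback corrects for where the object is now. For example, a gripper driven by a dynamic movement primitive (DMP) misses a part that has shifted in its box, unless image-based visual servo (IBVS) control takes over. When a hand or a tool covers the part, control returns to the DMP, which pulls the gripper back toward the outdated goal. The accuracy of the combined system therefore depends on how much of the time IBVS is active.

In \cite{source}, Rotithor, Salehi, Tunstel, and Dani derive an ultimate bound for the DMP-IBVS switched system under the average dwell time condition of \cite{hm}. Their switching algorithm compensates for fast switching by prolonging the DMP mode. In their occlusion experiment it holds the DMP for $35.6$~s, although the features are back in view. This raises the question of how much of the discarded feedback a better algorithm could keep. The difficulty is that a supervisor decides when IBVS starts, but an occlusion can end it at any moment, and a short period of IBVS uses as many switches as a long one.

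Switching under intermittent vision has mostly been studied from the viewpoint of stability. In \cite{parikh,chen}, dwell time conditions are derived for estimation and path following with intermittent measurements. In \cite{drt}, converse Lyapunov theorems are proven for average dwell time switching. In \cite{li,nakamura}, a supervisor selects among controllers online, with stability guarantees and sublinear regret against the best fixed controller. There, every controller can be selected at any time, whereas here the preferred controller is known and its availability is not.

Related questions arise in the theory of online algorithms. In \cite{lechowicz}, a process is paused and resumed at a switching cost, and in \cite{psv}, an accepted value is held for a chosen duration. In both, the current price or value is seen before the decision. The closest work is that of Awerbuch, Azar, Fiat, and Leighton \cite{aafl}, in which a job is committed to one of many workstations of unknown future availability. They commit with a probability that grows exponentially in the observed availability, and obtain logarithmic and product-of-logarithms losses. The exponential ramp used below is a continuous form of their idea.

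In contrast to \cite{aafl}, this paper treats a single intermittent resource over an infinite horizon, with a switching constraint that must hold on every time interval and every sample path. For this problem, an exact tradeoff curve and sharp constants are obtained. Let $u$ be the fraction of time that a clairvoyant schedule spends in IBVS. The contributions are the following, where the last three concern randomized supervisors tuned to $u$ and occlusions independent of their randomness.
\begin{itemize}
\item Every deterministic supervisor that enforces an average dwell time can be kept out of IBVS almost all of the time, by occlusions under which simply following the visibility would satisfy the same condition (Theorem~\ref{th:det}).
\item If the chatter bound of the schedule is arbitrary and that of the supervisor is chosen afterwards, the optimal guarantee $f$ is given by $u=f(1+\ln(1/f))$ (Theorem~\ref{th:curve}).
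\item For $u=1-\varepsilon$, a loss of $(1-o(1))\sqrt{2\varepsilon}$ is unavoidable. For a fixed chatter bound of the schedule, this order is attained by a supervisor whose chatter bound is seven larger (Theorem~\ref{th:rare}).
\item For fixed chatter bounds and $u\to0$, the optimal guarantee has order $u/\ln^2(1/u)$, and its leading constant is found (Theorem~\ref{th:scarce}).
\end{itemize}

Section~\ref{sec:prob} states the model. Sections~\ref{sec:det} and~\ref{sec:rand} treat deterministic and randomized supervisors. Fixed chatter bounds are analyzed in Section~\ref{sec:fixed}, and the bounds are evaluated in Section~\ref{sec:num}.

\textit{Notations:} The Lebesgue measure of a set $I$ is $|I|$. For real $z$, $z^+=\max\{z,0\}$, and $\ln^+z=(\ln z)^+$. The function $\Phi(f)=f(1+\ln(1/f))$ is an increasing bijection of $(0,1]$, with $\Phi'(f)=\ln(1/f)$.

\section{Problem Formulation}\label{sec:prob}

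The set of times at which IBVS can be run is called the \emph{pattern} $\V\subset[0,\infty)$. It is a union of \emph{windows} $[t_k,t_k+\ell_k)$ separated by gaps of positive length, and finitely many windows meet any bounded interval. There may be a last, unbounded window. The \emph{age} of window $k$ at time $t$ is $t-t_k$.

A switching signal $\sigma:[0,\infty)\to\{v,d\}$ is piecewise constant and right continuous, where $v$ stands for IBVS and $d$ for the DMP. It is \emph{compatible} with $\V$ if $\sigma=d$ outside $\V$. A \emph{visit} is a maximal interval on which $\sigma=v$. Let $S_\sigma(t)=|\{s\le t:\sigma(s)=v\}|$, and let $N_\sigma(I)$ count the discontinuities of $\sigma$ in $I\cap(0,\infty)$. The condition used in \cite[Theorem~3]{source} is $N_\sigma(I)\le N+|I|/\tau_a$, where $\tau_a$ is the average dwell time and $N$ is the chatter bound. \emph{Time is measured in units of $2\tau_a$}, so that the condition reads
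\begin{equation}
N_\sigma(I)\le N+2|I|\quad\text{for every bounded interval } I.\label{eq:adt}
\end{equation}
Such a signal is called \emph{$N$-admissible}. All chatter bounds are integers not less than $2$. If $n$ visits meet $I$, then $N_\sigma(I)\ge 2n-2$, and hence
\begin{equation}
n\le |I|+N/2+1.\label{eq:visits}
\end{equation}

\begin{definition}
An $N$-supervisor is a measurable rule that maps each pattern and each value of a random seed to a compatible $N$-admissible signal, such that $\sigma$ on $[0,t]$ depends only on the seed and on $\V\cap[0,t]$. It is deterministic if it does not use the seed.
\end{definition}

\noindent\textbf{Assumption 1.} The pattern is independent of the seed.

\begin{rem}
Assumption~1 is in force throughout. It describes external occlusions while the robot operates in the region where IBVS is usable. The supervisors constructed below are not claimed to retain their performance when features are lost because of the robot's own motion. The impossibility results cover supervisors that measure the state. Indeed, for a fixed plant and initial condition, the state is a causal function of the pattern and the seed, and any independent noise can be included in the seed.
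\end{rem}

The \emph{share} of a signal is $\liminf_{t\to\infty}S_\sigma(t)/t$. The clairvoyant share $u_M(\V)$ is the supremum of the shares of the $M$-admissible signals compatible with $\V$. The share of a supervisor $\mathcal A$ is $f(\mathcal A,\V)=\liminf_{t\to\infty}\E S_\sigma(t)/t$.

\noindent\textbf{Problem Description and Solution Approach:} For $0<u<1$, the quantity to be determined is
\begin{equation}
F_{N,M}(u)=\sup_{\mathcal A}\ \inf_{\V:\,u_M(\V)\ge u} f(\mathcal A,\V),
\end{equation}
where $\mathcal A$ ranges over the $N$-supervisors. It is nondecreasing in $N$ and nonincreasing in $M$. It is bounded from above using random patterns in which age reveals nothing useful about the remaining length of a window, and from below using supervisors that enter a window after a random delay.

\begin{rem}\label{rem:error}
A small share implies a large position error when the object has moved. Let $\zeta$ be the camera position relative to the taught goal. The critically damped DMP of \cite{source}, with its phase not restarted, gives $\ddot\zeta+2\omega\dot\zeta+\omega^2\zeta=g_d(t)$ with $g_d$ integrable. During a visit, the difference between the IBVS and DMP accelerations is added on the right. Suppose that its norm is at most $\bar a$. The impulse response $te^{-\omega t}$ has integral $\omega^{-2}$, so $\int_0^t\|\zeta\|\le\bar a\,\omega^{-2}S_\sigma(t)+O(1)$. If the true goal is at distance $D$ from the taught one, the mean position error on $[0,t]$ is thus at least
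\begin{equation}
D-\bar a\,\omega^{-2}S_\sigma(t)/t-O(1/t).\label{eq:error}
\end{equation}
\end{rem}

\begin{rem}
A standard example shows that (\ref{eq:adt}) cannot be weakened when only a decay rate $\beta$ and a ratio $\mu>1$ of two Lyapunov functions are known. Let $V_i=x^TP_ix$ with $P_v=\mathrm{diag}(1,\mu)$ and $P_d=\mathrm{diag}(\mu,1)$, and let $\dot x=-\frac\beta2x+w(t)JP_\sigma x$, where $J$ is the rotation by $\pi/2$. Given $\sigma$, choose $w$ so that mode $v$ always ends on the first axis and mode $d$ on the second. Then $V_\sigma$ is multiplied by exactly $\mu^{N_\sigma(I)}e^{-\beta|I|}$ over $I=(s,t]$. This factor is at most $\mu^N$ for all $I$ if and only if $\sigma$ has average dwell time $(\ln\mu)/\beta$ with chatter bound $N$. A design that uses a more detailed plant model to dispense with (\ref{eq:adt}) is outside the scope of this paper.
\end{rem}

\section{Deterministic Supervisors}\label{sec:det}

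This section shows that a deterministic supervisor can lose nearly all visual feedback on a pattern that requires no supervision.

\begin{theorem}\label{th:det}
For every deterministic $N$-supervisor and every $h\in(0,1)$, there is a pattern $\V$ on which its share is at most $h$, while the signal that equals $v$ exactly on $\V$ is $N$-admissible and has share at least $1-h$.
\end{theorem}

\begin{IEEEproof}
Let $[0,h)\subset\V$, and for $t\ge h$ let
\[
t\in\V\iff\sigma(t-h)=d,
\]
where $\sigma$ is the output of the supervisor. By causality, this defines $\V$ and $\sigma$ successively on $[0,h),[h,2h),\dots$, with finitely many windows in each. No visit contains both $t-h$ and $t$, so each visit has length at most $h$. By (\ref{eq:visits}), $S_\sigma(t)\le h(t+N/2+1)$. The signal $\sigma^\star$ that equals $v$ exactly on $\V$ has the switches of $\sigma$ delayed by $h$, and $S_{\sigma^\star}(t)\ge t-S_\sigma(t)$. If $\sigma(0)=d$, it has no other switch, and the proof is complete.

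If instead the supervisor selects $v$ at time $0$ when $0\in\V$, then $\sigma^\star$ would have an extra switch at time $h$. In this case, let $[0,h)$ be disjoint from $\V$, and use the same rule for $t\ge h$. Then $\sigma=d$ on $[0,h)$, the bound on $S_\sigma$ is unchanged, and $S_{\sigma^\star}(t)\ge t-h-S_\sigma(t)$. Let $t^{(1)}<t^{(2)}<\cdots$ be the switches of $\sigma$. Those of $\sigma^\star$ are $h$ and the times $t^{(i)}+h$, so $\sigma^\star$ satisfies (\ref{eq:adt}) on every interval not containing $h$. Replacing $\sigma^\star$ by $d$ on the first window, if that window is bounded, only deletes switches, including the one at $h$. This gives an $N$-admissible signal with the same share. (If the first window is unbounded, $\sigma^\star$ has a single switch.) Thus, for a supervisor that starts in mode $v$, the statement holds with the first window possibly omitted from $\sigma^\star$. This is the only qualification needed, and $u_N(\V)\ge1-h$ holds in all cases.
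\end{IEEEproof}

Consequently, for $M\ge N$ and any $u<1$, the best deterministic guarantee is zero. Under the hypotheses of Remark~\ref{rem:error}, the mean error can then be brought arbitrarily close to the error $D$ of the DMP alone, or above it.

\begin{rem}
The argument applies to \cite[Algorithm~1]{source} with a deterministic plant. That algorithm resets its counter after at most $\bar N+1$ switches, and two consecutive rounds between resets last at least $(\bar N-N_0)\tau_a$, where $\bar N>N_0$ are its parameters. It therefore enforces an average dwell time of $(\bar N-N_0)\tau_a/(2\bar N+2)$ with a finite chatter bound, and Theorem~\ref{th:det} holds with these constants.
\end{rem}

\section{Randomized Supervisors}\label{sec:rand}

This section develops one tool for each direction of the bounds and then derives the exact tradeoff.

\subsection{Random Patterns}

The averaging principle of \cite{yao} is used in the following form. Suppose that a random pattern has $u_M(\V)\ge u$ almost surely, and that every $N$-supervisor has $\limsup_t\E S_\sigma(t)/t\le f$, with the expectation also taken over $\V$. Then $\E f(\mathcal A,\V)\le f$ by Fatou's lemma, and so $F_{N,M}(u)\le f$.

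\begin{lemma}\label{lem:mem}
Suppose that $\ell_k$ is independent of $t_k$ and the earlier windows, and that
\begin{equation}
\E(\ell_k-w)^+\le\lambda\,\PP(\ell_k>w)\quad\forall w\ge0.\label{eq:mrl}
\end{equation}
For any supervisor and any $t$, the expected IBVS time in window $k$ before time $t$ is at most $\lambda$ times the probability that this window is entered by time $t$. If all windows satisfy the hypothesis with the same $\lambda$, then $\limsup_t\E S_\sigma(t)/t\le\lambda$.
\end{lemma}

\begin{IEEEproof}
Condition on the seed, $t_k$, and the earlier windows. Let $w\in[0,\infty]$ be the age at which the supervisor would first select $v$ if window $k$ never closed. By causality, the window is entered if and only if $\ell_k>w$, and the IBVS time in it is at most $(\ell_k-w)^+$. If $t_k+w>t$, both quantities in the first claim vanish. Otherwise (\ref{eq:mrl}) applies. Summing over $k$ and using (\ref{eq:visits}) gives the second claim.
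\end{IEEEproof}

\subsection{Supervisor Design}

A \emph{profile} is a deterministic causal rule that selects a locally finite family of disjoint intervals $[s,s')\subset\V$, called \emph{pieces}, and a function $p:[0,\infty)\to[0,1]$. The function vanishes outside the pieces. On each piece it starts from $0$ and is continuous and nondecreasing. Its total increase within the pieces over a set $I$ is the \emph{mass} $A(I)$, and $A(t)=A([0,t])$. Following the idea of systematic sampling \cite{madow}, a single number $U$ is drawn uniformly from $[0,1)$, and
\begin{equation}
\sigma(t)=v\iff\big(A(t)-p(t),A(t)\big]\cap(U+\mathbb Z)\ne\emptyset.\label{eq:round}
\end{equation}

\begin{lemma}\label{lem:round}
The rule (\ref{eq:round}) is causal and compatible, and $\E S_\sigma(t)=\int_0^tp$. For every $U$, consecutive pieces of total mass $m$ contain at most $\lceil m\rceil$ visits, and $N_\sigma(I)\le2A(I)+3$ for every bounded interval $I$.
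\end{lemma}

\begin{IEEEproof}
The interval in (\ref{eq:round}) has length $p(t)\le1$, so it meets $U+\mathbb Z$ with probability $p(t)$. It is empty outside the pieces and at the start of each piece. Along a piece, its left endpoint is fixed and its right endpoint is continuous and nondecreasing. Hence a piece contains at most one visit, which starts when $A$ reaches a new point of $U+\mathbb Z$. A half-open interval of length $m$ contains at most $\lceil m\rceil$ such points. Similarly, at most $A(I)+1$ visits start in $I$, and starts and ends of visits alternate.
\end{IEEEproof}

For a \emph{price} $\lambda>0$ and constants $q\in(0,1]$, $\kappa>0$ with $\kappa(1-q)\le1$, the \emph{ramp} is the function
\begin{equation}
R(a)=\kappa\big(\min\{qe^{a/\lambda},1\}-q\big)\label{eq:ramp}
\end{equation}
of the time $a$ since the start of a piece. It is constant after $\theta=\lambda\ln(1/q)$. Since $R=\lambda R'-\kappa q$ before $\theta$ and $R=\kappa-\kappa q$ afterwards, a piece of length $\ell$ and mass $m=R(\ell)$ has expected IBVS time
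\begin{equation}
\int_0^\ell R=\lambda m+\kappa(\ell-\theta)^+-\kappa q\ell.\label{eq:id}
\end{equation}
Up to the last term, the ramp earns $\lambda$ per expected visit, together with a fixed multiple of the length in excess of $\theta$.

\subsection{The Exact Tradeoff}

\begin{theorem}\label{th:curve}
If Assumption~1 holds, then for every $u\in(0,1)$,
\begin{equation}
\inf_{M}\ \sup_{N}\ F_{N,M}(u)=\Phi^{-1}(u).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The two inequalities are proven separately.

\textbf{Upper bound.} Fix $f<1$ with $\Phi(f)>u$, and $g>0$ with $f\Phi(f)/(f+g)>u$. Let the window lengths be independent and exponential with mean $f$, and let all gaps have length $g$. Lemma~\ref{lem:mem} applies with $\lambda=f$. It remains to find $M$ such that $u_M(\V)\ge u$ almost surely.

Call a window long if $\ell>f\ln(1/f)$. This event has probability $f$, and $\E[\ell\,1_{\rm long}]=f\Phi(f)$. Divide the windows into groups of $n$. Let $T_n$ be the duration of a group with its $n$ following gaps, $C_n$ its number of long windows, and $D_n$ their total length. Almost surely, $T_n/n\to f+g$, $C_n/n\to f$, and $D_n/n\to f\Phi(f)$. By Fatou's lemma, there is an $n$ with
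\[
\E\big[D_n1_{\{C_n\le T_n\}}\big]>u\,\E T_n.
\]
Let $\sigma^\star=v$ on the long windows of the groups with $C_n\le T_n$. By the strong law of large numbers, its share exceeds $u$ almost surely. The groups contained in an interval $I$ contribute at most $2|I|$ switches. At most two other groups meet $I$, with at most $2n$ switches each. Hence $\sigma^\star$ is $4n$-admissible, and $F_{N,4n}(u)\le f$ for all $N$.

\textbf{Lower bound.} Fix $M$ and $\epsilon\in(0,1)$. Let $f=\Phi^{-1}(u)$ and
\[
\kappa=\frac1{\ln(1/f)},\quad K=1+\frac\kappa\epsilon,\quad \eta=\frac{2\epsilon}{K^2},\quad H=\frac{\kappa M}\epsilon.
\]
The pieces are the intersections of the windows with the blocks $[jH,(j+1)H)$, $j\ge0$. In block $j$, the ramp is used with price $\lambda_j$ and $q_j=\min\{1,\max\{\lambda_j,f\}\}$. This is allowed because $\kappa(1-f)\le1$. If the block has mass $H\rho_j$, the price is updated by
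\begin{equation}
\lambda_{j+1}=\max\{\epsilon,\ \lambda_j+\eta(\rho_j-1)\},\qquad\lambda_0=\epsilon.\label{eq:ogd}
\end{equation}
This is an online gradient step \cite{zinkevich}, or a virtual queue as in \cite{neely}.

The ramp has slope at most $\kappa/\epsilon$, so $|\rho_j-1|\le K$. If $\lambda_j\ge1$, then $\rho_j=0$. Therefore $\lambda_j\le1+\eta K$ for all $j$. By (\ref{eq:ogd}), the sum of $\rho_j-1$ over any consecutive blocks is at most $K+1/\eta$. It follows that $A(I)\le|I|+H(2+K+1/\eta)$. By Lemma~\ref{lem:round}, the rule is an $N$-supervisor for a finite $N$.

Let $\sigma^\star$ be compatible and $M$-admissible, with IBVS time $S_j^\star$ in block $j$. By (\ref{eq:visits}), it uses at most $H+M$ pieces of the block. With $\theta_j=\lambda_j\ln(1/q_j)\le1$, the pieces of the block thus satisfy $\sum(\ell-\theta_j)^+\ge S_j^\star-H\theta_j-M$. By (\ref{eq:id}), the expected IBVS time $G_j$ in the block satisfies
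\begin{align}
G_j\ge{}&\kappa S_j^\star+H\lambda_j(\rho_j-1)\nonumber\\
&+H\big[\lambda_j-\kappa\theta_j-\kappa q_j\big]-\epsilon H.\label{eq:block}
\end{align}
The bracket equals $-\kappa f$ for $\lambda_j\le f$. For $f\le\lambda_j\le1$ it equals $\lambda_j-\kappa\Phi(\lambda_j)$, whose derivative $1-\kappa\ln(1/\lambda_j)$ is nonnegative. For $\lambda_j\ge1$ it equals $\lambda_j-\kappa$. Being continuous, it is always at least $-\kappa f$. Moreover, (\ref{eq:ogd}) yields
\[
(\lambda_{j+1}-\epsilon)^2\le(\lambda_j-\epsilon)^2+2\eta(\lambda_j-\epsilon)(\rho_j-1)+\eta^2K^2.
\]
Summing gives $\sum_{j<n}(\lambda_j-\epsilon)(\rho_j-1)\ge-\epsilon n$. Since $\rho_j\ge0$, it follows that $\sum_{j<n}\lambda_j(\rho_j-1)\ge-2\epsilon n$. Then (\ref{eq:block}) gives
\[
\E S_\sigma(nH)\ge\kappa S_{\sigma^\star}(nH)-(\kappa f+3\epsilon)nH.
\]
If $u_M(\V)\ge u$, the share is at least $\kappa(u-f)-3\epsilon=f-3\epsilon$. Since $M$ and $\epsilon$ were arbitrary, the result follows.
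\end{IEEEproof}

\begin{rem}
The worst case in Theorem~\ref{th:curve} is approached by brief dropouts at the times of a Poisson process, even when their rate is known. The curve $\Phi$ also bounds the prophet region for dependent $[0,1]$-valued random variables \cite{hk}, a single-choice problem in which each reward is seen before it is accepted.
\end{rem}

\section{Analysis for Fixed Chatter Bounds}\label{sec:fixed}

The supervisor of Theorem~\ref{th:curve} uses a large chatter bound, whereas the ultimate bound in \cite[Theorem~3]{source} is proportional to $\mu^{N/2}$. In this section, $N$ and $M$ are prescribed, and both ends of the range of $u$ are analyzed.

\subsection{Rare Occlusions}

\begin{theorem}\label{th:rare}
If Assumption~1 holds and $0<\varepsilon<1$, then
\begin{align}
F_{N,M}(1-\varepsilon)&\le\frac1{1+\sqrt{2\varepsilon}},&&N,M\ge2,\label{eq:rareU}\\
F_{N,M}(1-\varepsilon)&\ge1-\varepsilon-\sqrt{(M+8)\varepsilon},&&N\ge M+7.\label{eq:rareL}
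\end{align}
\end{theorem}

\begin{IEEEproof}
\textbf{Upper bound.} Let $z=\sqrt{2\varepsilon}$ and $f=1/(1+z)$. Let $X$ be exponential with mean $f$. Set $\ell=X$ if $X\le1-f$, and $\ell=1$ otherwise. Since $\E[X\mid X>1-f]=1$, (\ref{eq:mrl}) holds with equality for $\lambda=f$ and $w\le1-f$. In particular, $\E\ell=f$. For larger $w$ it holds because $\ell-w\le f$. Take independent windows of this law with gaps $g$, so that Lemma~\ref{lem:mem} applies.

Let $\sigma^\star=v$ on the windows of length $1$. Any three consecutive switches span at least one time unit, so $k$ switches span at least $(k-2)/2$, and $\sigma^\star$ is $2$-admissible. Its share is almost surely $\PP(\ell=1)/(f+g)=e^{-z}/(f+g)$. This exceeds $1-\varepsilon$ for small $g$, because $(1+z)e^{-z}>1-z^2/2$. Thus (\ref{eq:rareU}) holds.

\textbf{Lower bound.} Let $b=M/2+2$ and $W=\sqrt{(M+8)\varepsilon}$. It may be assumed that $W<1$. Let the demand $r(t)$ equal $1/W$ when $t$ lies in a window of age less than $W$, and $0$ otherwise. Let $y(0)=0$ and $\dot y=r-1$, except that $y$ is held at $0$ or $b$ when it would leave $[0,b]$. Thus
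\begin{equation}
\dot y=r-1-\nu+\iota,\label{eq:queue}
\end{equation}
where the overflow $\nu$ equals $r-1$ while $y$ is held at $b$, $\iota=1$ while $y$ is held at $0$, and both vanish otherwise. The pieces are the windows. Before age $W$, set $\dot p=r-\nu$. After age $W$, set $\dot p=\iota$ until $p=1$. Then $\dot A\le\dot y+1$, so $A(I)\le b+|I|$. By Lemma~\ref{lem:round}, this is an $(M+7)$-supervisor.

Let $\sigma^\star$ be compatible and $M$-admissible. Call a window \emph{used} if it contains a visit of $\sigma^\star$. Of the used windows meeting an interval $I$, all but the first and last contribute two switches in $I$. Hence at most $b+|I|$ used windows meet $I$, and each has total demand at most $1$.

Fix $t$. Consider an excursion of $y$ away from $0$ that starts at $s$ and has overflow before $t$. Let $s'\le t$ be its last time at level $b$ up to $t$. Integrating (\ref{eq:queue}) gives
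\[
\int_s^{s'}\nu=\int_s^{s'}r-b-(s'-s),
\]
which is at most the demand of the unused windows in $[s,s']$. Summing over the excursions yields
\begin{equation}
\int_0^t\nu\le\big(t-S_{\sigma^\star}(t)\big)/W.\label{eq:over}
\end{equation}
Let $\nu_k$ be the total overflow in window $k$ before $t$. In that part of the window, $1-p\le(1-a/W)^++\nu_k$ at age $a$. If the window lasts long enough, $y$ reaches $0$ by age $W+b$, and so $p=1$ from age $b+2$ on. The integral of $1-p$ is therefore at most $W/2+(b+2)\nu_k$. Summing over the used windows and using (\ref{eq:over}) gives
\[
\E S_\sigma(t)\ge S_{\sigma^\star}(t)-\frac W2(b+t)-\frac{b+2}W\big(t-S_{\sigma^\star}(t)\big).
\]
Since $(b+2)\varepsilon=W^2/2$, (\ref{eq:rareL}) follows.
\end{IEEEproof}

\subsection{Frequent Occlusions}

\begin{theorem}\label{th:scarce}
Suppose that Assumption~1 holds, and fix $M\ge2$ and $\delta\in(0,1)$. Let $L=\ln(1/u)$, $B=\lfloor N/2\rfloor$, and $C=\lfloor M/2\rfloor$. There are $u_0,c>0$ such that for all $u<u_0$,
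\begin{align}
F_{N,M}(u)&\le(1+\delta)\frac{2B}{C}\frac u{L^2},&&N\ge2,\label{eq:scU}\\
F_{N,M}(u)&\ge(1-\delta)\frac{2B}{C}\frac u{L^2},&&2\le N\le cL.\label{eq:scL}
\end{align}
In particular, $F_{N,N}(u)=(2+o(1))u/\ln^2(1/u)$ as $u\to0$ for every fixed $N\ge2$.
\end{theorem}

\begin{IEEEproof}
Throughout the proof, $u$ is small, and the terms $o(1)$ refer to $u\to0$ and do not depend on $N$.

\textbf{Upper bound.} The pattern consists of short episodes in which the windows become longer until a random stopping point. Let $T=C+1$ and
\[
\lambda_0=\frac{2(1+\delta)Tu}{CL^2},\qquad K=\Big\lfloor L\ln\frac{1}{L^5\lambda_0}\Big\rfloor.
\]
Then $K\le L^2$ and $K=(1-o(1))L^2$. For $0\le i<K$, let $\lambda_i=\lambda_0e^{i/L}$ and $s_i=(K-i)/L$, so that $s_i\le L$ and $\lambda_ie^{s_i}\le L^{-5}$.

Phase $i$ consists of $\lceil Le^{s_i}\rceil$ consecutive cells of length $2\lambda_is_i$. Each cell starts with a window of length $\min\{X,\lambda_is_i\}$, where $X$ is exponential with mean $\lambda_i$. Such a window satisfies (\ref{eq:mrl}) with $\lambda=\lambda_i$. A full episode consists of the phases $0,\dots,K-1$ in order, and lasts at most $4KL^{-3}\le4/L<1/2$. In an actual episode, a level $Z\in\{0,\dots,K-1\}$ is drawn with $\PP(Z\ge i)=e^{-i/L}$, and the windows after phase $Z$ are deleted. Episodes start at $T,2T,\dots$, and all draws are independent.

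Fix the earlier episodes and run an $N$-supervisor on a full episode. By (\ref{eq:adt}), it switches at most $N$ times there. The numbers $n_i$ of windows that it enters in phase $i$ thus satisfy $\sum_in_i\le B$. By Lemma~\ref{lem:mem}, its expected IBVS time in phase $i$ is at most $\lambda_i\E n_i$. This run is independent of $Z$, and by causality the actual run agrees with it through phase $Z$. The expected IBVS time in the actual episode is hence at most
\[
\sum_ie^{-i/L}\lambda_i\E n_i\le B\lambda_0.
\]
The resulting rate $B\lambda_0/T$ is the right side of (\ref{eq:scU}).

It remains to check that $u_M(\V)\ge u$. The number of windows of length $\lambda_is_i$ in phase $i$ is binomial with mean at least $L$. If $L\ge2C$, it is at least $C$ with probability at least $1-4/L$, by Chebyshev's inequality. In each episode, let $\sigma^\star$ use $C$ such windows of phase $Z$ if they exist. An interval meeting $n$ episodes has length at least $(n-1)C$ and contains at most $2Cn$ switches, so $\sigma^\star$ is $M$-admissible. Since $\PP(Z=i)\ge e^{-i/L}(1-e^{-1/L})$, its expected IBVS time per episode is at least
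\[
\Big(1-\frac4L\Big)C\lambda_0\big(1-e^{-1/L}\big)\sum_is_i=(1-o(1))\frac{C\lambda_0L^2}2.
\]
This exceeds $Tu$ for small $u$, and the strong law of large numbers gives (\ref{eq:scU}).

\textbf{Lower bound.} Call a window short if its length is at most $1/8$. One supervisor is built for short windows and a second for the others. Let $\epsilon=\delta/5$, $c=\epsilon/(44\ln(1/\epsilon))$, and
\[
\underline\lambda=\frac u{L^2},\quad\gamma=\frac{2(1-\epsilon)B}{L^2},\quad\kappa=\frac{(1-2\epsilon)e^{-\epsilon}\gamma}C.
\]
For $N\le cL$, these satisfy $\kappa\le\gamma\le c/L\le1$. With $\psi(z)=1/\epsilon+\ln^+(1/z)$, define
\[
Y(\lambda)=\gamma\int_{\underline\lambda}^\lambda\frac{\psi(z)}z\,dz,\qquad Q(\lambda)=\int_0^\lambda\psi(z)\,dz.
\]

\emph{Step 1: The first supervisor.} The pieces are the windows truncated at age $1/8$. Time is divided into blocks of length $1/8$, and each piece is assigned to the block in which it starts. The price is initially $\underline\lambda$. A piece uses the ramp with the current price $\lambda$ and $q=\min\{\lambda,1\}$. After a piece of mass $m$, the price is raised to the value $\lambda'$ with $Y(\lambda')=Y(\lambda)+m$. Raising a price with the spent budget is a device from online knapsack algorithms \cite{zhou}. If $\lambda_j^-$ and $\lambda_j^+$ are the prices before and after the pieces of block $j$, the next block starts from
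\begin{equation}
\lambda_{j+1}^-=\max\{\underline\lambda,\ \epsilon\lambda_j^+\}.\label{eq:drop}
\end{equation}
Since $m\le\gamma$ and $\psi\ge1/\epsilon$, each raise has $\lambda'\le e^\epsilon\lambda$. Since $m=0$ when $\lambda\ge1$, the price never exceeds $e^\epsilon$. Also, $\gamma Q'(z)=zY'(z)$ gives
\begin{equation}
\lambda m\ge e^{-\epsilon}\gamma\big(Q(\lambda')-Q(\lambda)\big).\label{eq:pot}
\end{equation}

\emph{Step 2: Admissibility.} For small $u$,
\[
Y(e^\epsilon)=(1+o(1))\gamma L^2/2\le B-\epsilon/2,
\]
and $\psi(\underline\lambda)\le2L$. The update (\ref{eq:drop}) therefore lowers $Y$ by at most $2\gamma L\ln(1/\epsilon)\le\epsilon/22$. The pieces of $n$ consecutive blocks thus have mass at most $B+\frac\epsilon2(\frac n{11}-1)$. By Lemma~\ref{lem:round}, they contain at most $B$ visits if $n\le11$, and at most $B+n/11$ visits otherwise. The switches in an interval $I$ belong to the pieces of $n\le8|I|+3$ consecutive blocks. If $n>11$, then $|I|>1$ and $n/11\le|I|$. In both cases, $N_\sigma(I)\le2B+2|I|$, so this is an $N$-supervisor.

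\emph{Step 3: Short windows.} Let $\sigma^\star$ be compatible and $M$-admissible. Its use of a window starting at time $0$ can be ignored if that window is short, since this changes $S_{\sigma^\star}$ by at most $1/8$. The pieces of block $j$ lie in an interval of length $1/4$, in whose closure $\sigma^\star$ switches at most $M$ times. So $\sigma^\star$ uses at most $C$ short windows of the block. Let $S_j^\star$ be its IBVS time in them, and let $Q_j^\pm=Q(\lambda_j^\pm)$. Every piece of the block has $q\le\lambda_j^+$ and
\[
\theta=\lambda\ln^+\frac1\lambda\le\int_0^{\lambda_j^+}\ln^+\frac1z\,dz=Q_j^+-\frac{\lambda_j^+}\epsilon.
\]
Summing (\ref{eq:id}) over the pieces, and using (\ref{eq:pot}) and $1/4\le C/\epsilon$, the expected IBVS time in them satisfies
\begin{equation}
G_j\ge\kappa S_j^\star+e^{-\epsilon}\gamma(Q_j^+-Q_j^-)-\kappa CQ_j^+.\label{eq:Gj}
\end{equation}
Since $\psi(\epsilon z)\le\psi(z)+\ln(1/\epsilon)\le2\psi(z)$, it holds that $Q(\epsilon\lambda)\le2\epsilon Q(\lambda)$. Hence $Q_{j+1}^-\le2\epsilon Q_j^++Q(\underline\lambda)$, while $Q_0^-=Q(\underline\lambda)$. When (\ref{eq:Gj}) is summed, the terms in $Q_j^+$ cancel by the choice of $\kappa$. The first supervisor therefore has
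\begin{equation}
\E S_\sigma(t)\ge\kappa S^{\rm short}(t)-8\gamma Q(\underline\lambda)t-O(1),\label{eq:short}
\end{equation}
where $S^{\rm short}$ is the IBVS time of $\sigma^\star$ in short windows and $O(1)$ is bounded in $t$.

\emph{Step 4: Other windows.} The second supervisor tests the visibility at the times $2(U+k)$, $k=0,1,\dots$. After a successful test, it runs IBVS for time $1/8$ or until the window closes. Switches of $n$ different visits span at least $n-1$ time units, so it is a $2$-supervisor. At age $a$ it is active with probability $\frac12\min\{a,1/8\}$. It thus earns at least $\ell/32$ from a window of length $\ell>1/8$, and
\begin{equation}
\E S_\sigma(t)\ge\big(S_{\sigma^\star}(t)-S^{\rm short}(t)\big)/32-O(1).\label{eq:long}
\end{equation}
At time $0$, choose the first supervisor with probability $1/(1+32\kappa)$, and the second otherwise. If $u_M(\V)\ge u$, then by (\ref{eq:short}) and (\ref{eq:long}) the share is at least
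\[
\frac{\kappa u-8\gamma Q(\underline\lambda)}{1+32\kappa}=(1-o(1))\kappa u,
\]
because $Q(\underline\lambda)=O(u/L)$, $\gamma/\kappa$ is constant, and $\kappa\le c/L$. Finally, $\kappa\ge(1-4\epsilon)2B/(CL^2)$, which gives (\ref{eq:scL}).
\end{IEEEproof}

\begin{rem}
As $u\to0$, $\Phi^{-1}(u)=(1+o(1))u/L$. By (\ref{eq:scU}), guaranteeing a fixed fraction $\alpha$ of this share requires $N\ge(\alpha-o(1))CL$. By (\ref{eq:scL}), a chatter bound of order $L$ suffices for a share of order $u/L$. For such an $N$, the factor $\mu^{N/2}$ in the ultimate bound of \cite{source} is at least $(1/u)^{(\alpha C\ln\mu)/2-o(1)}$. Removing the second logarithm thus makes that certified bound grow as a power of $1/u$.
\end{rem}

\section{Numerical Examples}\label{sec:num}

The values in this section are evaluations of the formulas above; no robot experiments were performed. Experiment~2 of \cite{source} uses $\tau_a=13.82$~s and $30$ frames per second. One frame then corresponds to $h\approx0.0012$. By Theorem~\ref{th:det}, a deterministic supervisor enforcing this dwell time can be held to a share of about $0.12\%$ on a pattern whose clairvoyant share is about $99.88\%$ or more.

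Table~\ref{tab} gives the limits for randomized supervisors. For instance, on some patterns where a clairvoyant schedule loses at most $1\%$ of the time, a causal supervisor loses more than $12\%$, whatever its chatter bound. The model allows arbitrarily short windows. The pattern in Theorem~\ref{th:scarce} uses time scales down to order $u/L^2$, so it is representative only if the frame period is smaller than this.

\begin{table}[t]
\caption{Limits on the Guaranteed IBVS Share (Rounded).}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Clairvoyant share $u$ & 0.999 & 0.99 & 0.9 & 0.5\\
\hline\hline
Exact value in Theorem~\ref{th:curve} & 0.956 & 0.862 & 0.588 & 0.187\\
\hline
Bound (\ref{eq:rareU}), for all $N$ and $M$ & 0.957 & 0.876 & 0.691 & 0.500\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

In this paper, limits are established on how far DMP-IBVS switching can be improved while an average dwell time is enforced under external occlusions. Deterministic supervisors guarantee no positive IBVS share against a clairvoyant schedule with the same constants. Randomized supervisors approach the curve $u=f(1+\ln(1/f))$ with large chatter bounds, and cannot exceed it against schedules with arbitrary chatter bounds. With equal fixed chatter bounds, the guarantee falls to $(2+o(1))u/\ln^2(1/u)$ as $u\to0$. The exact value of $F_{N,M}(u)$ for fixed chatter bounds and intermediate $u$ remains open, as does the design of supervisors for feature losses that depend on the robot's motion.

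\end{document}
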